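# Event-triggered boundary control of $n+1$ semilinear hyperbolic systems with constant speeds and pairwise interactions: an exact arithmetic criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise constant boundary control of semilinear hyperbolic systems with constant speeds, one actuated component and $n$ unactuated components. The nonlinearities may depend on time and have bounded, Lipschitz state derivatives. The unactuated components enter the actuated equation at most two at a time, which is no restriction for $n\le2$. We determine exactly the speeds for which every such system can be exponentially stabilized on each bounded set of initial states, with a dwell time common to that set. The condition is that every homogeneous integer polynomial vanishing at the $n$ round-trip times has coefficient sum zero. For two distinct round-trip times, it says that their ratio is transcendental. When the condition holds, an event-triggered predictive controller achieves any decay rate. When it fails, there is a smooth time-periodic system that cannot be stabilized uniformly on a certain ball with any dwell time.

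## I. Introduction

This paper concerns semilinear hyperbolic systems with $n$ unactuated components and a single boundary input,

$$\partial_tu_j=-\lambda^u_j\,\partial_xu_j+f^u_j(w,x,t),\qquad j=1,\dots,n,\tag{1}$$
$$\partial_tv=\lambda^v\,\partial_xv+f^v(w,x,t),\tag{2}$$
$$u(0,t)=g(v(0,t),t),\qquad v(1,t)=U(t),\qquad w(\cdot,0)=w_0.\tag{3}$$

Here $x\in[0,1]$, the state is $w=(u,v)\in\mathbb R^{n+1}$, the speeds are positive constants, and $w_0\in L^\infty$. Models with this structure arise in multiphase flow and in channels with sediment transport [2], [3].

If $U$ may vary continuously, the origin can be reached in finite time. Constructions include the exchange of space and time [4], backstepping for linear systems [3], and prediction for semilinear $2\times2$ systems [5].

An event-triggered controller holds $U$ constant between updates, and its usefulness depends on a lower bound for the time between them, the dwell time. Event-triggered and sampled-data designs are available for linear scalar and $2\times2$ systems [6]–[10], and for abstract systems with a small Lipschitz nonlinearity [11]. Linear systems in which high modes rule out a uniform dwell time appear in [12]. The work closest to ours is that of Strecker, Cantoni and Aamo [1]. For $n=1$, they obtain practical stability with a dwell time depending only on the tolerance, the model and $\|w_0\|_\infty$. They expect the passage to $n+1$ systems and time-varying sources to be routine.

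We show that the existence of such a dwell time is decided by the arithmetic of the round-trip times

$$\tau_j=\frac1{\lambda^v}+\frac1{\lambda^u_j}.$$

**Condition (T).** Every homogeneous polynomial $P$ with integer coefficients and $P(\tau_1,\dots,\tau_n)=0$ satisfies $P(1,\dots,1)=0$.

Call a system *admissible* if it meets the smoothness and pairwise-interaction assumptions of Section II-A. Our two results are the following.

- If (T) holds, every admissible system can be stabilized on every ball of $L^\infty$, at any exponential rate, with a dwell time common to the ball (Theorem 8).
- If (T) fails, there is a smooth time-periodic admissible system and a ball on which no dwell time permits uniform convergence (Theorem 10).

Condition (T) holds for almost all speeds. It fails whenever two round-trip times have an algebraic ratio other than one. We know of no earlier arithmetic criterion for a dwell time.

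The mechanism is resonance: two fast oscillations in $u$ can create one in $v$, which a held input cannot cancel. Resonant interactions and their almost periodic profiles are classical in nonlinear geometric optics [13]–[16]; see [17] for quantitative results. The new question is whether oscillations can regenerate themselves indefinitely through the boundary. Our proofs also draw on Roth's Fourier argument [18], on the principle that a compact linearization limits dimension [19], and on dithered quantization [20]. The role of transcendence resembles its role in sums of dilates [21].

Section II states the assumptions and proves that oscillations die out under (T). Section III gives the controller, and Section IV proves necessity. Examples and conclusions follow in Sections V and VI.

## II. Preliminaries

### A. Assumptions

Solutions are broad solutions, defined by integration along characteristics. Write $f=(f^u,f^v)$, and let $f$ and $g$ be defined for all $t\in\mathbb R$. A system is admissible if:

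- **(A1)** $f(0,x,t)=0$ and $g(0,t)=0$, and the derivatives $\partial_wf$ and $\partial_vg$ are bounded and globally Lipschitz in all their arguments.
- **(A2)** $f^v=\sum_{j,j'}f_{jj'}(u_j,u_{j'},v,x,t)$, where each term satisfies (A1).

Assumption (A2) is automatic for $n\le2$, and it places no restriction on $f^u$. No smallness is assumed. Constants $C$ may change from line to line.

### B. Characteristic lines and determinate sets

Give $v$ the family index $0$, and put

$$\sigma_0=1/\lambda^v,\qquad\sigma_j=-1/\lambda^u_j,\qquad\phi_l=t+\sigma_lx,\qquad e_l=(\sigma_l,1).$$

The characteristics of family $l$ are the level lines of $\phi_l$. On the line $\phi_0=s$ we have $\phi_j=s-\tau_jx$.

Fix $T>\max_l|\sigma_l|$. In the rectangle $\mathcal R=[0,1]\times[0,2T]$, let

$$\mathcal A=\{t\ge(1-x)T\},\qquad\mathcal B=\{t\ge(1+x)T\}\subset\mathcal A.$$

Followed backwards from a point of $\mathcal A$, a characteristic of $v$ stays in $\mathcal A$ until it reaches $x=1$. The same holds for $u_j$, $\mathcal B$ and $x=0$. Both sets contain the line $t=2T$.

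**Lemma 1.** Let $d=w-\tilde w$ be the difference of two solutions on $[0,3T]$. For $p\in\{1,\infty\}$,

$$\sup_t\|d(\cdot,t)\|_p+\|d(0,\cdot)\|_p\le C\big(\|d(\cdot,0)\|_p+\|U-\tilde U\|_p\big).\tag{4}$$

If $U=\tilde U$, then also

$$\|d(\cdot,2T)\|_\infty\le C\|d(\cdot,0)\|_1.\tag{5}$$

The constant depends only on the speeds, $T$, and the bounds on $\partial_wf$ and $\partial_vg$.

*Proof.* Existence, uniqueness and the case $p=\infty$ follow from Picard iteration and Gronwall's inequality. For $p=1$, apply Gronwall's inequality to $\sum_j\|d^u_j\|_1+K\|d^v\|_1$. Take $K$ so large that the weighted outflow at $x=0$ is at least twice the inflow.

For (5), fix a characteristic of $v$ in $\mathcal R$. At each of its points, $|d_j^u|$ is bounded by its value at the foot of the $u_j$-characteristic through that point, plus $C\int|d|$ along that characteristic. The two families are transversal. Integrating and using (4) therefore bounds the integral of $|d^u_j|$ along the fixed line by $C\|d(\cdot,0)\|_1$. Gronwall's inequality in $x$ now gives $|d^v|\le C\|d(\cdot,0)\|_1$ on $\mathcal A$, and then the same bound for $d^u$ on $\mathcal B$. ∎

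### C. Continuous-time control design

We use the construction of [4]. Given a state $a$ at time $t_1$, let $\hat w$ be the solution with zero input. Solve (1)–(2) in the $x$-direction on $[0,1]\times\mathbb R$, starting from

$$w^*(0,t)=\hat w(0,t)\,\mathbf 1_{[t_1,t_1+2T]}(t).$$

Define the ideal input $U^*[a]=v^*(1,\cdot)$ on the window $[t_1+T,t_1+3T]$.

**Lemma 2.** For $p\in\{1,\infty\}$, we have $\|U^*[a]-U^*[\tilde a]\|_p\le C\|a-\tilde a\|_p$. For fixed $a$, the input $U^*[a]$ is continuous under locally uniform convergence of $(f,g)$ with common Lipschitz constants. If $w(\cdot,t_1)=a$ and $U$ vanishes on the part of $[t_1,t_1+5T]$ outside the window, then

$$\|w(\cdot,t_1+5T)\|_\infty\le C\|U-U^*[a]\|_1.\tag{6}$$

*Proof.* The first two claims follow from (4) and Gronwall's inequality in $t$ and in $x$.

By finite propagation speed, $w^*=\hat w$ at time $t_1+T$, and $w^*=0$ at time $t_1+3T$. Since $g(0,t)=0$, the function $w^*$ satisfies the boundary condition at $x=0$. Hence $U^*[a]$ steers the state to zero at time $t_1+3T$. Apply (4) with $p=1$ up to that time, and (5) afterwards. ∎

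### D. Oscillations

**Remark 3 (Resonance).** Suppose $\tau_1\ne\tau_2$. Take $u_1=\cos(N\tau_2\phi_1)$ and $u_2=\cos(N\tau_1\phi_2)$. On the line $\phi_0=s$, the product $u_1u_2$ equals $\frac12\cos(N(\tau_2-\tau_1)s)$ plus a term oscillating in $x$. A source containing $u_1u_2$ thus makes $v(0,\cdot)$ oscillate arbitrarily fast with fixed amplitude. The modulus of continuity on which the proof in [1] rests does not exist.

To follow such oscillations we consider sequences indexed by $k\in\mathbb N$. All limits in $k$ are taken along a fixed free ultrafilter. Let $V$ be the real vector space of real sequences, modulo those with a finite limit. We call its elements frequencies. The letter $S$ always denotes a $\mathbb Q$-linear subspace of $V$, and dimensions are taken over $\mathbb Q$.

Let $\Gamma$ be a subgroup of $V$ or of $V^2$. On a bounded interval or on $\mathcal R$, respectively, let $\mathcal P(\Gamma)$ consist of the uniformly bounded sequences $p^k$ for which

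$$\lim_k\Big\|p^k-\sum_\nu a_\nu e^{\mathrm i\zeta^k_\nu\cdot z}\Big\|_1$$

can be made arbitrarily small, using finite sums with $a_\nu\in\mathbb C$ and $[\zeta_\nu]\in\Gamma$.

By density of trigonometric polynomials, $\mathcal P(0)$ consists of the bounded sequences that converge in $L^1$. Each $\mathcal P(\Gamma)$ is an algebra containing $\mathcal P(0)$ and is closed under uniform approximation. By the Weierstrass theorem, it is also closed under the substitution $p^k\mapsto F^k(p^k,z)$, for vector-valued $p^k$, when $F^k$ converges locally uniformly to a continuous function.

We use three terms.

- A sequence $p^k$ on $\mathcal R$ belonging to family $l$ has *spectrum in $S$* if $p\in\mathcal P(Se_l)$, $p(0,\cdot)\in\mathcal P(S)$ and $p(\cdot,2T)\in\mathcal P(\sigma_lS)$.
- A sequence of states has *spectrum in $S$* if, for each $l$, its component of family $l$ lies in $\mathcal P(\sigma_lS)$.
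- An *$l$-wave* is a bounded sequence that is uniformly Lipschitz along the characteristics of family $l$.

**Lemma 4.** Let $p^k$ solve the transport equation of family $l$ on $\mathcal R$. Suppose its source lies in $\mathcal P(\Gamma)$, its inflow data in $\mathcal P(S)$, and its initial data in $\mathcal P(\sigma_lS)$. If $\{\xi:\xi e_l\in\Gamma\}\subset S$, then $p$ has spectrum in $S$.

*Proof.* The solution and its traces depend linearly and $L^1$-boundedly on the data, so it suffices to treat single exponentials. Inflow or initial data give $e^{\mathrm i\xi\phi_l}$ times a fixed indicator function.

A source $e^{\mathrm i(\nu x+\xi t)}$ gives $e^{\mathrm i\xi\phi_l}$ times an integral of $e^{\mathrm i(\nu-\sigma_l\xi)x}$. This integral converges uniformly. Its limit is zero unless $\nu=\sigma_l\xi$ in $V$, in which case $\xi\in S$. ∎

With zero input, the solution of (2) on $\mathcal A$ is $Jf^v$, where

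$$Jr(x,t)=\mathbf 1_{\mathcal A}\,\sigma_0\int_x^1r\big(x',\phi_0(x,t)-\sigma_0x'\big)\,dx'.$$

Define two operations on subspaces:

$$S^+=\sum_{j,j'=1}^n\frac{\tau_{j'}}{\tau_j}\,S,\qquad S^-=\Big\{\sum_{j=1}^n\xi_j:\ \xi_j\in S,\ \sum_{j=1}^n\tau_j\xi_j=0\Big\}.$$

Then $S^-\subset S\subset S^+$. In the next lemma, nothing is assumed about the frequencies of the waves.

**Lemma 5.** Let $p$ be a $j$-wave and $p'$ a $j'$-wave, with $j,j'\ge1$.

(a) If $A\in\mathcal P(\sum_{l=0}^nSe_l)$, then $J(Ap)$ has spectrum in $S^+$.

(b) If $A\in\mathcal P(V^2)$, then $J(App')$ has spectrum in $V$.

*Proof.* Use a fine partition of unity in $x$, and freeze the waves along their characteristics on each piece. By $L^1$ approximation, we may then take $A=\chi(x)e^{\mathrm i\zeta\cdot z}$ with $\chi$ smooth, and $p=h(\phi_j)$, $p'=h'(\phi_{j'})$ with $h,h'$ bounded sequences. Write $\zeta=\xi e_0+\xi'e_j$ and absorb $e^{\mathrm i\xi'\phi_j}$ into $h$. The factor $e^{\mathrm i\xi\phi_0}$ commutes with $J$.

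(a) If $\zeta=\sum_l\xi_le_l$ with $\xi_l\in S$, then

$$\xi=\xi_0+\sum_{l\ge1}(1-\tau_l/\tau_j)\xi_l\in S^+.$$

The remaining factor $\int_x^1\chi(x')h(s-\tau_jx')\,dx'$ is uniformly Lipschitz in $(x,s)$, so it converges uniformly.

(b) If $\tau_j=\tau_{j'}$, use (a) with $S=V$. Otherwise, expand $h$ and $h'$ in Fourier series on a long fixed interval, with coefficients $a_\nu$ and $b_\nu$. For smooth compactly supported $\psi$, consider

$$B_\psi(s)=\int\psi(x)\,h(s-\tau_jx)\,h'(s-\tau_{j'}x)\,dx.$$

Its coefficient at frequency $\mu$ is $\sum_\nu a_{\mu-\nu}b_\nu\hat\psi(\tau_j\mu+(\tau_{j'}-\tau_j)\nu)$. Schur's test gives

$$\|B_\psi\|_2\le C_\psi\sup_\nu|a_\nu|\,\|h'\|_2.\tag{7}$$

Split $h=h_1+h_2$, where $h_1$ collects the at most $C\delta^{-2}$ terms with $|a_\nu|>\delta$. Since $h_1(\phi_j)\in\mathcal P(V^2)$, its contribution is covered by (a).

The part $h_2$ is bounded in $L^2$ independently of $\delta$. Each function $\mathbf 1_{[x,1]}\chi$ is within $\epsilon$ in $L^2$ of one of finitely many smooth functions $\psi$. By (7) and Cauchy–Schwarz, the contribution of $h_2$ and its traces have $L^1$ norm at most $C\epsilon+C_\epsilon\delta$. This can be made arbitrarily small. ∎

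### E. Sufficient condition for compactness

Fix $R>0$. Let $\mathcal F$ be the family of systems with data

$$\mu^{-1}f(\mu w,x,t+t_0),\qquad\mu^{-1}g(\mu v,t+t_0),\qquad0<\mu\le R,\quad t_0\in\mathbb R.$$

They satisfy (A1) and (A2) with common constants. By Arzelà–Ascoli, along any sequence in $\mathcal F$ the data and their state derivatives converge locally uniformly.

**Lemma 6.** Consider a sequence of systems in $\mathcal F$, with zero input and uniformly bounded initial states.

(a) The states at time $2T$ have spectrum in $V$.

(b) If the initial states have spectrum in $S$, the states at time $2T$ have spectrum in $S^-$.

(c) Suppose the initial states are within $\epsilon$ in $L^\infty$ of a sequence with spectrum in $S$. Then the states at time $2T$ are within $C_0\epsilon^2$ of a sequence with spectrum in $S^+$. The constant $C_0\ge1$ does not depend on $S$ or on the size of the states.

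(d) If (T) holds and $0<\dim S<\infty$, then $\dim S^-<\dim S$.

*Proof.* All Picard iterations below converge uniformly in $k$, so they preserve spectra.

First observe that if $\mathbf 1_{\mathcal A}v$ has spectrum in some $S$, then so do the states at time $2T$. Indeed, on $\mathcal B$ we obtain $u$ from $v$ by Picard iteration. The inflow data lie in $\mathcal P(S)$ and the sources lie in $\mathcal P(V\times S)$, so Lemma 4 applies at each step. Moreover, $\mathbf 1_{\mathcal A}v$ is the limit of

$$v^{(0)}=0,\qquad v^{(i+1)}=Jf^v(u,v^{(i)},x,t).\tag{8}$$

(a) Suppose $v^{(i)}$ has spectrum in $V$. By (A2), the source in (8) is uniformly approximated by sums of terms $A\,u_j^\alpha u_{j'}^{\alpha'}$ with $A\in\mathcal P(V^2)$. Powers of $u_j$ are $j$-waves, so Lemma 5(b) applies.

(b) Apply Lemma 4 to the Picard iteration of the full system. It shows that every component has spectrum in $S$ on $\mathcal R$. In particular $u\in\mathcal P(\Gamma)$, where $\Gamma=\sum_{j\ge1}Se_j$.

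The equation $\xi e_0=\sum_j\xi_je_j$ means that $\xi=\sum_j\xi_j$ and $\sum_j\tau_j\xi_j=0$. Thus $\{\xi:\xi e_0\in\Gamma\}=S^-$. By induction and Lemma 4, every iterate (8) lies in $\mathcal P(\Gamma)$ and has spectrum in $S^-$.

(c) Let $\bar w$ be the solutions starting from the nearby sequence. Let $w'$ solve the system linearized along $\bar w$, with initial value $w(\cdot,0)-\bar w(\cdot,0)$. By (4) and (A1), the remainder $w-\bar w-w'$ solves the linearized system with zero initial value and with interior and boundary forcing of size $C\epsilon^2$. It is therefore bounded by $C_0\epsilon^2$.

By the first step of (b), the interior coefficients of the linearized system lie in $\mathcal P(\sum_lSe_l)$, and the boundary coefficients lie in $\mathcal P(S)$. On $\mathcal A$,

$$v'=\sum_jJ(A_ju'_j)+J(A_0v').$$

Each $u_j'$ is a $j$-wave, so the sum has spectrum in $S^+$ by Lemma 5(a). Iteration and Lemma 4 give the same for $\mathbf 1_{\mathcal A}v'$. The first observation also applies to the linearized system. Hence $\bar w+w'$ has spectrum in $S^+$ at time $2T$.

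(d) Put $y_j=1-\tau_j/\tau_1$. Every element of $S^-$ has the form $\sum_jy_j\xi_j$ with $\xi_j\in S$. If $S^-=S$, a basis $\boldsymbol\xi$ of $S$ therefore satisfies $\boldsymbol\xi=Y\boldsymbol\xi$, where the entries of $Y$ are rational linear forms in $y$.

Since $V$ is a real vector space, $\det(I-Y)=0$. But $\det(\tau_1I-\tau_1Y)$ is a homogeneous rational polynomial in $\tau$ whose value at $(1,\dots,1)$ is one. This contradicts (T). ∎

Parts (b) and (d) remove one dimension per step, while approximation errors may grow exponentially. Part (c) supplies the accuracy needed to absorb this growth.

**Proposition 7.** Assume (T), and let $\gamma>0$. There are arbitrarily large $\Theta_0\in T\mathbb N$ with the following property. Take any sequence of systems in $\mathcal F$, with zero input and $\|w_0^k\|_\infty\le1$. Then the states $w^k(\cdot,\Theta_0)$ are within $e^{-\gamma\Theta_0}$ in $L^\infty$ of a bounded sequence that converges in $L^1$.

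*Proof.* Let $\epsilon>0$. We claim that there is a single $r$, valid for all these systems and initial states, with this property: each component of $w(\cdot,2T)$ is within $\epsilon$ in $L^1$ of a real trigonometric sum with at most $r$ terms, whose coefficients are bounded by $r$. Otherwise, choosing a counterexample with $r=k$ for each $k$ contradicts Lemma 6(a).

For a given sequence, these approximations have spectrum in a space $S_0$ of dimension at most $(n+1)r$. Fix $\epsilon$ small. By (5) and Lemma 6(b), the states at time $4T$ are within $1/(2C_0)$ in $L^\infty$ of a sequence with spectrum in $S_0$.

Apply Lemma 6(c) $p$ times. The error falls to at most $2^{-2^p}$. The new space is a sum of copies of $S_0$, each multiplied by a quotient of two monomials of degree $p$ in $\tau$. Its dimension is at most

$$D_p=(n+1)\,r\,(p+1)^{2n}.$$

Now let the approximating states evolve for $D_p$ further steps. By Lemma 6(b) and (d), their spectrum becomes $\{0\}$, so they converge in $L^1$. By (4), the error at time $\Theta_0=2T(2+p+D_p)$ is at most $C^{D_p}2^{-2^p}$. Since $D_p$ is polynomial in $p$, this is below $e^{-\gamma\Theta_0}$ for all large $p$. ∎

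## III. Event-triggered control

The controller first lets the oscillations die out and then follows the ideal input. As in [1], the trigger is evaluated on a prediction. Here it compares the held value with a time average.

The parameters are a waiting time $\Theta_0\in T\mathbb N$, a threshold $\varepsilon>0$, and a step $\Delta$ with $T/\Delta\in\mathbb N$. Put $\Theta=\Theta_0+5T$.

**Algorithm 1.** On each interval $[i\Theta,(i+1)\Theta)$, apply $U(t)=\bar U$, where $\bar U$ is set as follows.

1. Measure $w(\cdot,i\Theta)$. Set $\mu=\|w(\cdot,i\Theta)\|_\infty$, $\bar U=0$ and $t_1=i\Theta+\Theta_0$.
2. Predict the state $a$ at time $t_1$ under zero input, and compute $U^*[a]$.
3. At each $t\in\Delta\mathbb N\cap[t_1+T,t_1+3T)$, let $\tilde U$ be the mean of $U^*[a]$ over $[t,t+\Delta]$. If $|\tilde U-\bar U|>\varepsilon\mu$, set $\bar U=\tilde U$.
4. At time $t_1+3T$, set $\bar U=0$.

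**Theorem 8.** Let the system (1)–(3) be admissible, and let its constant speeds satisfy (T). For all $R,\gamma>0$ there are $\Theta_0$, $\varepsilon$, $\Delta$ and $C_1$ such that the closed loop with Algorithm 1 satisfies

$$\|w(\cdot,t)\|_\infty\le C_1e^{-\gamma t}\|w_0\|_\infty,\qquad t\ge0,$$

whenever $\|w_0\|_\infty\le R$. Consecutive updates are at least $\Delta$ apart.

*Proof.* All updates lie in $\Delta\mathbb N$. Consider one interval. If $\mu=0$, the state remains zero. If $0<\mu\le R$, shift time and divide the state by $\mu$. This gives a system in $\mathcal F$ with an initial state of norm one.

Take $\Theta_0$ from Proposition 7 with rate $2\gamma$. Let $E_\Delta$ denote averaging over the cells of length $\Delta$. We claim that

$$\limsup_{\Delta\to0}\ \sup\,\|U^*[a]-E_\Delta U^*[a]\|_1\le Ce^{-2\gamma\Theta_0}.\tag{9}$$

The supremum is over $\mathcal F$ and over initial states in the unit ball, and $C$ is independent of $\Theta_0$.

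Choose a sequence realizing the left side, with $\Delta_k\to0$. The predicted states $a^k$ are within $e^{-2\gamma\Theta_0}$ of a bounded sequence converging in $L^1$. By Lemma 2, the ideal inputs are within $Ce^{-2\gamma\Theta_0}$ of a sequence converging in $L^1$. The operators $E_{\Delta_k}$ are $L^1$ contractions that tend strongly to the identity. This proves (9).

The trigger ensures $|U-E_\Delta U^*[a]|\le\varepsilon$ on the window. For all small $\Delta$, (6) and (9) give

$$\|w(\cdot,\Theta)\|_\infty\le C\big(\varepsilon+e^{-2\gamma\Theta_0}\big).$$

This is at most $e^{-\gamma\Theta}$ if $\Theta_0$ is chosen large and then $\varepsilon$ small.

Undoing the scaling, the norm contracts by $e^{-\gamma\Theta}$ over each interval. In particular, the condition $\mu\le R$ persists. Within an interval $|U|\le\|U^*[a]\|_\infty$, so Lemmas 1 and 2 bound the state by a fixed multiple of $\mu$. ∎

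**Remark 9 (Global stability).** Suppose in addition that $f^v$ is the sum of a function linear in $w$ and a bounded function. Then one dwell time serves all initial states.

Indeed, as $\mu\to\infty$ the rescaled data still converge locally uniformly, and the limit of $f^v$ is linear. Lemma 5(a) with $S=0$, applied to (8), shows that the states at time $2T$ converge in $L^1$. The argument for (9) then gives the required contraction with waiting time $2T$, for all $\mu$ above some $R_0$ and all small $\Delta$ and $\varepsilon$. Use this waiting time when $\mu>R_0$, and use Theorem 8 with $R=R_0$ otherwise.

## IV. Necessity of the arithmetic condition

**Theorem 10.** Suppose the constant speeds violate (T). There is an admissible system, smooth and periodic in time, and a number $R$, with the following property. For every $\Theta>0$ and $m\in\mathbb N$, there is an initial state with $\|w_0\|_\infty\le R$ such that

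$$\|w(\cdot,t)\|_\infty\ge\tfrac12\qquad\text{for all }t\in[0,\Theta],$$

for every piecewise constant input, of any amplitude, with at most $m$ updates in $[0,\Theta]$.

The system stores the phases of several fast oscillations in the digits of $v(0,t)$ and regenerates them by resonance. Independent copies of the oscillations act as dither, which makes the storage reliable for every value of $U$.

*Proof.* **Step 1: frequencies.** Let $y_j=1-\tau_j/\tau_1$. Since (T) fails, there is an integer polynomial $p$ in the nonzero $y_j$ with $p(y)=0$ and $p(0)\ne0$. Fix $d\ge\max(n,\deg p)$ and a real number $\beta$ transcendental over $\mathbb Q(y)$.

Let $\Lambda\subset\mathbb R$ be the group generated by the numbers $\mathfrak m$ and $\beta\mathfrak m$, where $\mathfrak m$ ranges over the monomials of degree at most $d$ in the nonzero $y_j$. Let $G$ be the set of these generators with $\deg\mathfrak m\ge1$. The relation $p(y)=0$ shows that the group generated by $G$ contains $p(0)\Lambda$.

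Let $\xi_1$ be the product of the nonzero $y_j$, let $\xi_2=\beta\xi_1$, and put

$$\Xi=\big(G\cup(G+\xi_1)\cup(G+\xi_2)\big)\setminus\{0\}.$$

Each $\xi\in\Xi$ lies in $y_j\Lambda$ for some $j=j(\xi)$ with $y_j\ne0$. The nonzero elements $\xi''=\xi/y_j$ and $\xi'=\xi-\xi''$ of $\Lambda$ satisfy

$$\xi'+\xi''=\xi,\qquad\tau_1\xi'+\tau_j\xi''=0.\tag{10}$$

Choose a positive multiple $q$ of $p(0)$ such that $q\Lambda\cap\mathbb Q\xi\subset\mathbb Z\xi$ for all $\xi\in\Xi$.

Put $\ell=\frac12\min_j\tau_j$, and fix an integer $K\ge1+\max_j\tau_j/\ell$. Define the generation of a time $s$ by $k(s)=K+\lfloor s/\ell\rfloor$. For $x\in[\frac12,1]$ we have $1\le k(s)-k(s-\tau_jx)\le K$. Let

$$\mathcal E=\{q^i\xi',\ q^i\xi'':\ \xi\in\Xi,\ 1\le i\le K\}\subset q\Lambda.$$

Let $\mathbb T=\operatorname{Hom}(\Lambda,\mathbb R/2\pi\mathbb Z)$, a torus with Haar probability measure. Write $\xi\cdot\omega$ for the value of $\omega\in\mathbb T$ at $\xi$. For an angle $\theta\in[-\pi,\pi]$, put

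$$\operatorname{sq}\theta=\operatorname{sign}\cos\theta,\qquad\operatorname{tri}\theta=1-2|\theta|/\pi,\qquad\langle\theta\rangle=\operatorname{dist}(\theta,\pi\mathbb Z).$$

For $\eta\in\mathcal E$ and $\omega,\hat\omega\in\mathbb T$, we claim

$$\min\big\{|\operatorname{tri}(\eta\cdot\omega)-\operatorname{tri}(\eta\cdot\hat\omega)|,\ \langle\xi_1\cdot\omega\rangle+\langle\xi_2\cdot\omega\rangle\big\}\le C\max_{\xi\in\Xi}|\operatorname{tri}(\xi\cdot\omega)-\operatorname{tri}(\xi\cdot\hat\omega)|.\tag{11}$$

Suppose the right side vanishes and $\langle\xi_i\cdot\omega\rangle\ne0$. After a change of sign of $\hat\omega$, we have $\xi_i\cdot\hat\omega=\xi_i\cdot\omega$. The addition formula for the cosine then gives $\xi\cdot\hat\omega=\xi\cdot\omega$ on $G$, and hence on $q\Lambda$. So the left side vanishes wherever the right side does. Both sides are affine on the simplices of a common finite triangulation, and comparison at the vertices proves (11).

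From now on, $C$ depends only on the objects fixed in this step.

**Step 2: an encoder.** Let $\rho>0$ be small, as required in Step 5. Choose integers $H\ge\rho^{-2}$ and $M$ with $(|\Xi|+1)(7/8)^M\le\rho^2$.

We use $2M+1$ copies of $\mathbb T$, indexed by $a=0,\dots,2M$. For each $a$, split the other indices into two disjoint lists $\mathcal D_{a,1}$ and $\mathcal D_{a,2}$ of length $M$. Call the pairs $(a,1)$ and $(a,2)$ *colours*.

A *reading of type $(a,\xi)$* is a number in $[-1,1]$, to be supplied by the PDE in Step 3. A *dither* for colour $(a,\iota)$ is a sum $W=\sum_{i=1}^M10^{-i}A_i$. Here $A_i$ is a reading of type $(a_i,\xi_1)$, and $a_i$ runs through $\mathcal D_{a,\iota}$.

The encoder of colour $(a,\iota)$ acts on a real number $v$ as follows.

1. Add a dither $W$, and apply the time-one map of $\dot v=L\sin\pi v$.
2. For $i=1,\dots,|\Xi|$, let $\xi$ be the $i$th element of $\Xi$, and put $h_i=(10H)^{-i}$. Take a reading $A$ of type $(a,\xi)$ and a dither $W$. Add $h_i(HA+W)$, and apply the time-one map of $\dot v=-L\sin(2\pi v/h_i)$.

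The encoder commutes with $v\mapsto v+2$. Put $\delta=10^{-M}/4$. Call a run *clean* if $v+W$ in the first operation is at distance at least $\delta$ from $2\mathbb Z$, and each $HA+W$ is at distance at least $\delta$ from $\frac12+\mathbb Z$.

As $L\to\infty$, the output of a clean run converges uniformly, modulo 2, to the codeword $1+\sum_ih_id_i$. Here $d_i$ is the integer nearest to $HA+W$, so $|d_i|\le H$ and $|d_i/H-A|\le\rho^2$. Different digit strings give different codewords. Choose disjoint closed neighbourhoods of the codewords in $[\frac34,\frac54]$, and fix $L$ so large that clean runs end in the correct neighbourhood.

For each digit string, choose $\hat\omega\in\mathbb T$ minimizing $\max_i|d_i/H-\operatorname{tri}(\xi\cdot\hat\omega)|$, with $\xi$ the $i$th element of $\Xi$. For $\eta\in\mathcal E$, let $D_\eta:\mathbb R\to[-1,1]$ be smooth, supported in $[\frac12,\frac32]$, and equal to $\operatorname{sq}(\eta\cdot\hat\omega)$ on the neighbourhood of the corresponding codeword.

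**Step 3: the system.** Assign to each reading and each time-one map its own open *zone* in $[\frac12,1]$. The zones are disjoint and follow the order of the operations as $x$ decreases.

Divide $[0,\ell)$ into $N_0$ equal cells and extend periodically. The open middle nine tenths of a cell is its *slot*. For large $N_0$, the cells can be coloured periodically so that the following holds:

(∗) For every $s$, every zone $X$, every $a$, and every $j$ with $y_j\ne0$, some $x\in X$ puts $s-\tau_1x$ in a slot of colour $(a,1)$ and $s-\tau_jx$ in a slot of colour $(a,2)$.

To see this, colour the cells independently at random. For fixed $s$, both points lie in the middle four fifths of their cells for at least half of $X$. Modulo $\ell$, each cell is visited on a set of $x$ of measure $O(1/N_0)$. The two points share a cell on a set of the same order. Hence at least $cN_0$ disjoint pairs of cells occur, for some $c>0$, and the probability that none has the required colours is exponentially small in $N_0$. A union bound over a grid of $s$ with spacing $\ell/(40N_0)$ proves (∗). We also take the cells shorter than $1/(2\lambda^u_1)$.

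By (∗), normalizing a product of three bump functions gives a smooth weight $\chi(x,s)\ge0$ for each $X$, $a$ and $j$. It is $\ell$-periodic in $s$, satisfies $\int\chi\,dx=1$, and vanishes unless $x$ is as in (∗). On the characteristic $\phi_0=s$, define the reading of type $(a,\xi)$ in zone $X$ by

$$\int\chi(x,s)\,D_{\eta'}(u_1)\,D_{\eta''}(u_j)\,dx,\tag{12}$$

where $j=j(\xi)$ and

$$\eta'=q^{k(s)-k(s-\tau_1x)}\xi',\qquad\eta''=q^{k(s)-k(s-\tau_jx)}\xi''.$$

We define $f^v$ on this characteristic using the encoder whose colour is that of the cell containing $s$.

- In the zone of a reading, $f^v/\lambda^v$ is the integrand of (12), times the coefficient with which the reading is added.
- In the zone of a time-one map, $f^v/\lambda^v$ is the vector field times a bump in $x$ of integral one.
- Elsewhere $f^v=0$.

Multiply the result by a smooth periodic function of $s$ that equals one on slots and zero near the ends of cells. Finally, take $f^u=0$ and $g_j=g_*$ for all $j$. Here $g_*$ is smooth and 2-periodic, with $g_*(0)=0$ and $g_*(v)=v$ on $[\frac12,\frac32]$.

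This system is smooth, time-periodic and admissible, and $f^v$ is bounded. If $s$ lies in a slot, then $v(0,s)$ is exactly the output of the encoder applied to $U(s-\sigma_0)$, with readings (12).

**Step 4: profiles.** Define $\Omega:\mathbb R\to\mathbb T^{2M+1}$ by $\xi\cdot\Omega_a(\theta)=\beta^{2a}\xi\theta$. This line is equidistributed, because the sum of the groups $\beta^{2a}\Lambda$ is direct.

For $y_j\ne0$, let $(\zeta_1,\zeta_2)$ have Haar distribution on the closure of $\{(\Omega(-\tau_1\theta),\Omega(-\tau_j\theta)):\theta\in\mathbb R\}$. Put

$$(B_1\star B_2)(\omega)=\mathbb E\,B_1(\omega+\zeta_1)B_2(\omega+\zeta_2).$$

Each $\zeta_i$ is uniformly distributed. So $|B_1\star B_2|\le\|B_1\|_1\|B_2\|_\infty$, and the same holds with the roles exchanged. The operation preserves evenness.

A character with frequencies $(\nu_1,\nu_2)$ is trivial on the closure exactly when $\tau_1\nu_1+\tau_j\nu_2=0$. By the choice of $\beta$, this equation splits over the copies. The pairs $(\zeta_{1,a},\zeta_{2,a})$ are therefore independent for different $a$.

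Fix a measurable input $U$, extended by zero to negative times. For $s\ge-\max_j\tau_j$ in a slot, let $Y(s,\omega)$ be the encoder output for $U(s-\sigma_0)$, with the following readings of type $(a,\xi)$. For $s<0$, use $A=\operatorname{tri}(q^{k(s)}\xi\cdot\omega_a)$. For $s\ge0$, use

$$A(\omega)=\int\chi(x,s)\,(B_1\star B_2)(\omega)\,dx,\tag{13}$$

where

$$B_1=D_{\eta'}\circ g_*\circ Y(s-\tau_1x,\cdot),\qquad B_2=D_{\eta''}\circ g_*\circ Y(s-\tau_jx,\cdot).$$

This recursion involves only slot times at most $s-\ell$. It defines functions continuous in $\omega$.

**Step 5: the readings stay accurate.** We prove the following by induction over generations. Every reading $A$ of type $(a,\xi)$ and generation $k$ is an even function of $\omega_a$ alone. With $\theta=q^k\xi\cdot\omega_a$, it satisfies

$$|A-\operatorname{tri}\theta|\le\rho\ \text{ everywhere},\qquad|A-\operatorname{tri}\theta|\le\rho^{3/2}\ \text{ if }\langle\theta\rangle>\rho^{1/2}.\tag{14}$$

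This is clear for $s<0$. Consider a slot of colour $(a,\iota)$ and generation $k$ whose readings have these properties.

*Most runs are clean.* The readings in a dither are independent of each other and of $\omega_a$. If $\rho\le\frac14$, each is at least $\frac12$ with probability at least $\frac18$, and at most $-\frac12$ with probability at least $\frac18$.

Suppose $W$ is to lie in a given interval of length $2\delta$. Given $A_1,\dots,A_{i-1}$, the reading $A_i$ must then lie in an interval of length at most $\frac12+\frac29<1$. The event therefore has probability at most $(7/8)^M$. Since $|W|\le\frac19$, each rounding excludes at most one such interval. Thus, for every $\omega_a$ and every value of $U$, the run is clean with conditional probability at least $1-\rho^2$.

*Decoding errors are localized.* Fix $\eta\in\mathcal E$. Let $b(\omega_a)$ be the average of $D_\eta\circ g_*\circ Y$ over the other copies. It is even. Put $\tilde\omega=q^k\omega_a$, which is uniformly distributed. Let $Q$ be the set where $\langle\xi\cdot\tilde\omega\rangle\le\rho^{1/2}$ for some $\xi\in\Xi$.

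By (11) and (14), a clean run is decoded as $\operatorname{sq}(\eta\cdot\tilde\omega)$ outside the two symmetric sets

$$Z=\big\{|\operatorname{tri}(\eta\cdot\tilde\omega)|\le C(\rho^{3/2}+\rho\mathbf 1_Q)\big\},\qquad Z'=\big\{\langle\xi_1\cdot\tilde\omega\rangle+\langle\xi_2\cdot\tilde\omega\rangle\le C\rho\big\}.$$

The set $Z'$ has measure at most $C\rho^2$. To estimate $Z$, take $\xi\in\Xi$. If $\eta\notin\mathbb Q\xi$, the angles $\eta\cdot\tilde\omega$ and $\xi\cdot\tilde\omega$ are independent. Otherwise $\eta\in\mathbb Z\xi$, and $|\operatorname{tri}(\eta\cdot\tilde\omega)|$ is close to one where $\langle\xi\cdot\tilde\omega\rangle\le\rho^{1/2}$. Hence $Z$ has measure at most $C\rho^{3/2}$ for small $\rho$. It follows that

$$b=\operatorname{sq}(\eta\cdot\tilde\omega)+r+r',\qquad\|r\|_1\le C\rho^{3/2},\qquad\|r'\|_1\le C\rho^2,\tag{15}$$

where $|r|,|r'|\le2$, and $r$ is even and supported in $Z$.

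*The next reading is more accurate.* Consider (13) in generation $k$. Apart from $\omega_a$, the functions $B_1$ and $B_2$ depend on the disjoint lists $\mathcal D_{a,1}$ and $\mathcal D_{a,2}$. Therefore $B_1\star B_2=b_1\star b_2$, an even function of $\omega_a$.

The leading terms in (15) are $s_1=\operatorname{sq}(q^k\xi'\cdot\omega_a)$ and $s_2=\operatorname{sq}(q^k\xi''\cdot\omega_a)$. By (10), their two angles in the definition of $\star$ add up to $\theta$, and each is uniformly distributed. Thus $s_1\star s_2=\operatorname{tri}\theta$.

The terms containing $r'_1$ or $r_2'$ contribute at most $C\r^2$ with $\r=\rho$. The other error terms contribute at most $C\rho^{3/2}$. We show that these others vanish when $\langle\theta\rangle>C\rho$.

On the support of $r_i$, the corresponding angle is within $O(\rho)$ of $\pm\pi/2$. Two such angles cannot add up to $\theta$, so $r_1\star r_2=0$. Next,

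$$r_1\star s_2=\int_{\mathbb T}r_1(\omega')\operatorname{sq}(\theta-q^k\xi'\cdot\omega')\,d\omega'.$$

On the support of $r_1$, the second factor equals $\operatorname{sign}(\sin\theta)\operatorname{sign}(\sin(q^k\xi'\cdot\omega'))$. This is odd in $\omega'$ while $r_1$ is even, so the integral is zero. The term $s_1\star r_2$ vanishes in the same way.

The new error is therefore at most

$$C\rho^2+C\rho^{3/2}\,\mathbf 1_{\{\langle\theta\rangle\le C\rho\}}.$$

For small $\rho$ this implies (14), and the induction is complete.

**Step 6: return to the PDE.** For $N\in\mathbb N$, prescribe the history $u_j(0,s)=g_*(Y(s,\Omega(Ns)))$ at negative slot times, and zero at other negative times. Transport this history, and solve (2) with zero input up to time zero. The resulting states $w_0^N$ do not depend on the future input. They are bounded by a constant $R$ independent of $N$.

Suppose the conclusion fails for some $\Theta$ and $m$. Then there are inputs $U_N$ with at most $m$ updates, and times $t_N\le\Theta$, such that $\|w^N(\cdot,t_N)\|_\infty<\frac12$. Along a subsequence, the update times converge and the values converge modulo 2. So $U_N\to U$ almost everywhere, modulo 2. Let $Y$ be the profile for $U$.

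We claim that, for almost every slot time $s\le\Theta$,

$$u^N_j(0,s)-g_*\big(Y(s,\Omega(Ns))\big)\to0.\tag{16}$$

Assume this for earlier generations. By dominated convergence, the reading (12) equals

$$\int\chi\,B_1\big(\omega+\Omega(-\tau_1Nx)\big)\,B_2\big(\omega+\Omega(-\tau_jNx)\big)\,dx+o(1),\qquad\omega=\Omega(Ns).$$

The integral converges to (13), uniformly in $\omega$. For trigonometric polynomials with coefficients integrable in $x$, this is the Riemann–Lebesgue lemma, and the general case follows by approximation. The encoder is uniformly continuous modulo 2, which proves (16).

Along a further subsequence, the intervals $[t_N-1/\lambda^u_1,t_N]$ all contain one fixed slot. On it, $g_*(Y)\ge\frac34$ with probability at least $1-\rho^2$. By equidistribution and (16), for large $N$ we have $u^N_1(0,\cdot)>\frac12$ on a subset of that slot of positive measure. Since $f^u=0$, this gives $\|w^N(\cdot,t_N)\|_\infty\ge\frac12$, a contradiction. ∎

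An input with dwell time $\Delta$ has at most $1+\Theta/\Delta$ updates in $[0,\Theta]$. Theorems 8 and 10 therefore give the following.

**Corollary 11.** For given constant speeds, the following are equivalent.

1. Condition (T) holds.
2. For every admissible system and all $R,\epsilon>0$, there are $\Delta,\Theta>0$ such that each initial state of norm at most $R$ can be brought to norm below $\epsilon$, within time $\Theta$, by an input with dwell time $\Delta$.
3. Every admissible system can be exponentially stabilized on every ball, at every rate, by Algorithm 1.

## V. Examples

If all round-trip times are equal, (T) holds by homogeneity. This includes $n=1$ and explains why no arithmetic condition appears in [1]. Condition (T) also holds when the $\tau_j$ are algebraically independent, which is the case for almost all speeds.

For $n=2$ and $\tau_1\ne\tau_2$, condition (T) holds exactly when $\tau_2/\tau_1$ is transcendental. Indeed, the minimal polynomial of an algebraic number other than one does not vanish at one. Further cases are listed below.

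| Round-trip times | (T) | Reason |
|---|---|---|
| $(1,2)$ | fails | $P=2X_1-X_2$ |
| $(1,\sqrt2)$ | fails | $P=2X_1^2-X_2^2$ |
| $(1,\pi)$ | holds | no homogeneous relation |
| $(1,\pi,1+\pi)$ | fails | $P=X_1+X_2-X_3$ |
| $(1,\pi,2\pi-1)$ | holds | every relation persists when $\pi$ is replaced by $1$ |
| $(1,\pi,\pi^2)$ | holds | same reason |

For $n\ge3$, therefore, transcendence of all pairwise ratios is not sufficient, and algebraic independence of the ratios $\tau_j/\tau_1$, $j\ge2$, is not necessary.

## VI. Conclusion

For $n+1$ semilinear systems with constant speeds satisfying (A1) and (A2), condition (T) decides whether all of them can be stabilized uniformly on bounded sets with a dwell time. Under (T), repeated round trips reduce the number of rationally independent frequencies, and the remaining errors decay faster than the dynamics can amplify them. Otherwise, a suitable system regenerates its oscillations for arbitrarily long times, whatever held input is applied.

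The results have limits. The waiting time, dwell time and overshoot in Theorem 8 are not explicit, and the overshoot may be large. Theorem 10 uses a time-periodic source, and it does not exclude convergence that is non-uniform in the initial state. Assumption (A2) enters only in Lemma 6(a). Removing it for $n\ge3$ would require following oscillations with nonlinear phases, which is not done here.
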